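# Perturbed Gradient Descent Converges Globally for Partial Wasserstein Registration with Sobolev Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a source and a reference distribution, partial Wasserstein (PW) registration seeks a smooth deformation that matches a prescribed amount of their mass. The objective is non-convex, and it can have bad local minima however weak the regularizer is. We prove that descent nevertheless avoids them.

We assume a kernel of Sobolev type, such as a Matérn kernel, and exactly computed transport plans. The cost is quadratic or Huber, the latter being the cost induced by the PW-1 objective of Wang et al. (2022). The source is a well-separated point set or has a bounded density, and the reference has bounded support and arbitrary geometry.

For a small enough regularization weight, gradient descent with occasional small random perturbations reaches loss $\varepsilon$ from every initialization. It needs at most $\exp(\mathrm{poly}(1/\varepsilon))$ steps, independently of the number of points, and two variants need only polynomially many. The proof rests on a global gradient inequality whose dependence on the norm of the deformation is optimal. The results also cover linearized generators trained with these transport losses.

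## 1 Introduction

Non-rigid registration deforms a source point set until it agrees with a reference set. The partial Wasserstein adversarial network (PWAN) of Wang et al. (2022) does this by descending the sum of a PW discrepancy and a kernel coherence energy. Its authors prove that the gradient exists almost everywhere, and they observe that descent succeeds on data where other methods fail. They do not prove that descent reaches a good solution.

Such a proof faces three obstacles:

1) The loss is a minimum of convex functions, so it is non-convex even when the deformation is linear in its parameters.
2) A coherent update averages the forces on nearby points, and large forces can cancel.
3) The deformation can oscillate more and more during training, so that the corrections it needs become too fine for the kernel.

For $n$ points, the last two obstacles can be bypassed using the smallest eigenvalue of the kernel matrix. This eigenvalue tends to zero as $n$ grows, and the argument says nothing about continuous distributions. The continuous case includes the training of a generator with a Wasserstein loss (Arjovsky et al., 2017).

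We give an analysis that does not depend on $n$. It is based on two observations. First, if points at nearly the same position feel different forces, a small random ripple separates them, and exchanging their partners lowers the loss. Second, if they feel the same force, the force is a Lipschitz function of the deformation. Such a function has a Sobolev approximation whose norm is only *linear* in the norm of the deformation. Hence every doubling of that norm costs a fixed amount of loss, and the oscillations cannot grow indefinitely.

Under the assumptions of Sec. 4.1 (Sobolev kernel, Huber or quadratic cost, non-concentrated source, bounded reference), our contributions are the following.

- We prove a global gradient inequality (Theorem 1). For small regularization weights, it shows that local minima of low coherence energy that resist the ripples are nearly global, and that annealing the weight leads to such minima (Corollary 1).
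- We prove that perturbed gradient descent converges from every initialization, for small enough weights (Theorem 2). Without perturbations or regularization, the limit plans along almost all iterations are exact outside countably many hypersurfaces (Theorem 3).
- We obtain polynomial step counts when the kernel moves with the points (Theorem 4), and, for the quadratic cost, when the plan is held fixed for many steps (Theorem 5).

## 2 Related Work

Kernel coherence energies were brought to registration by coherent point drift (Myronenko et al., 2006), and annealed regularization is central to TPS-RPM (Chui & Rangarajan, 2003). Transport losses were combined with smooth deformations by Feydy et al. (2017), Shen et al. (2021) and Wang et al. (2022; 2024). These works do not give a global convergence guarantee.

For generators, Sanjabi et al. (2018) prove convergence to stationary points of regularized transport losses. Global results are available for restricted discriminators (Lei et al., 2020; Balaji et al., 2021), and for kernel discrepancies under conditions along the trajectory (Mroueh & Nguyen, 2021). The usual tangent kernel argument (Jacot et al., 2018) needs a loss that is convex in the network output, which a transport loss is not.

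The closest gradient inequalities concern freely moving particles. Mérigot et al. (2021) prove one for the quadratic Wasserstein loss, with an error term that depends on the number and separation of the particles. For kernel discrepancies, Chizat et al. (2026) use local Łojasiewicz inequalities, and Rosenzweig et al. (2026) record obstructions to global ones. To our knowledge, global convergence was not known for a kernel-parametrized map and an arbitrary compactly supported reference.

We borrow three ideas. Perturbing only when the gradient is small follows Jin et al. (2017). Weighting the gradient by the norm of the iterate goes back to Cerami (1978). The instability of collapsed configurations is related to the fact that principal curves are saddle points (Duchamp & Stuetzle, 1996).

## 3 Preliminaries on Partial Wasserstein Losses

Let $\alpha$ be a finite measure on the closed ball $B_D\subset\mathbb R^d$ of radius $D\ge1$. Let $\beta$ be a probability measure on a compact set $S$, and let $0<m\le\min(1,\alpha(B_D))$. Write $\Gamma_m$ for the set of measures on $B_D\times S$ of mass $m$ whose marginals are at most $\alpha$ and $\beta$. For a continuous map $T:S\to\mathbb R^d$, define

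$$\ell(T)=\min_{\pi\in\Gamma_m}\int c(T(y)-x)\,d\pi(x,y).$$

Fix any $\eta>0$. Throughout, $c$ is either the *quadratic cost* $|v|^2/(2\eta)$ or the *Huber cost*

$$c(v)=\min_w\Big\{|w|+\frac{|w-v|^2}{2\eta}\Big\}=\begin{cases}|v|^2/(2\eta),&|v|\le\eta,\\ |v|-\eta/2,&|v|>\eta.\end{cases}$$

Both costs are convex and increasing in $|v|$, and $\nabla c$ is $1/\eta$-Lipschitz. They satisfy

$$|v|-\eta/2\le c(v)\le\nabla c(v)\cdot v,\qquad |\nabla c(v)|^2\le 2c(v)/\eta.\tag{1}$$

The cost $|v|$ gives the mass-type PW-1 discrepancy $\mathcal L_{M,m}$. Since $|v|\le c(v)+\sqrt{2\eta c(v)}$, we have

$$\mathcal L_{M,m}(\alpha,T_\#\beta)\le\ell(T)+\sqrt{2\eta\,\ell(T)}.$$

Thus $\ell\to0$ forces the PW-1 discrepancy to zero for every fixed $\eta$.

An optimal plan $\pi$ defines a *force* $g\in L^2(\beta;\mathbb R^d)$ through $\int g\cdot u\,d\beta=\int\nabla c(T(y)-x)\cdot u(y)\,d\pi$. Using the same plan for $T+u$ gives

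$$\ell(T+u)\le\ell(T)+\int g\cdot u\,d\beta+\frac1{2\eta}\|u\|_{L^2(\beta)}^2.\tag{2}$$

In particular, $g$ is the gradient of $\ell$ wherever $\ell$ is differentiable.

## 4 The Proposed Approach

We formulate the problem in Sec. 4.1 and describe its landscape in Sec. 4.2. The algorithm is analyzed in Sec. 4.3, and its variants in Sec. 4.4. The proofs are in the appendix.

### 4.1 Problem Formulation

Let $S\subset\mathbb R^{k'}$ be a compact smooth $k$-dimensional submanifold without boundary, or the closure of a bounded Lipschitz domain with $k=k'$. We assume no relation between $k$ and $d$.

**Assumption 1 (data).** One of the following holds.

- **(P)** $\beta=\frac1n\sum_{j=1}^n\delta_{y_j}$ with $|y_i-y_j|\ge n^{-1/k}/C_0$ for $i\ne j$, $\alpha=\frac1n\sum_{i=1}^q\delta_{x_i}$, and $mn$ is an integer. Optimal plans are chosen to be matchings, which is possible by integrality.
- **(C)** $\beta$ has density at most $C_0$ with respect to the volume of $S$. The measure $\alpha$ and the choice of optimal plans are arbitrary.

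**Assumption 2 (kernel).** $K$ is a positive definite kernel on $S$ with $K(y,y)\le1$. Its reproducing kernel Hilbert space is $H^s(S)$, with an equivalent norm, for some real $s>k/2$.

This holds for Matérn kernels restricted to $S$ (Wendland, 2005; Fuselier & Wright, 2012). It also holds, after normalization, for the tangent kernel of a ReLU network with biases on a sphere, whose space is that of the Laplace kernel (Geifman et al., 2020; Chen & Xu, 2021). It fails for the Gaussian kernel, which we treat only in Theorem 4.

Let $\mathcal H$ be the corresponding space of $\mathbb R^d$-valued maps, with norm $\|\cdot\|$. Then $\|u\|_\infty\le\|u\|$. Given a base map $T^\circ\in\mathcal H$, such as the identity, we write $T=T^\circ+V$ and minimize

$$F_\lambda(V)=\ell(T^\circ+V)+\lambda\|V\|^2,\qquad 0\le\lambda\le1.\tag{3}$$

Gradients are taken in $\mathcal H$:

$$G=\int K(\cdot,y)g(y)\,d\beta(y),\qquad\nabla F_\lambda=G+2\lambda V.$$

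Fix a step size $0<\tau\le\eta/(1+2\eta)$. By (2),

$$F_\lambda(V-\tau\nabla F_\lambda)\le F_\lambda(V)-\tfrac\tau2\|\nabla F_\lambda\|^2.\tag{4}$$

Objective (3) contains the mass-type PWAN objective. With unit masses, a fixed affine part and offsets $Z\in\mathbb R^{n\times d}$, that objective is

$$J(Z)=n\,\mathcal L_{M,m}\big(\alpha,(T^\circ+Z)_\#\beta\big)+\bar\lambda\,\mathrm{Tr}\big(Z^T(\sigma I+\mathbf K)^{-1}Z\big),$$

where $\mathbf K$ is the kernel matrix and $\sigma,\bar\lambda>0$.

**Proposition 1.** *In case (P), take the Huber cost with $\eta=\sigma/(2\bar\lambda)$, and let $\lambda=\bar\lambda/n$. There is a function $J(Z,V)$ with $\min_VJ(Z,V)=J(Z)$ and $\min_ZJ(Z,V)=nF_\lambda(V)$.*

So the Huber cost comes from the term $\sigma I$ that is already in the coherence energy. In case (C), with $m=\alpha(B_D)=1$ and $\lambda=0$, descent on (3) is the training of a linearized generator with tangent kernel $K$.

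Below, $L\ge1$ is a bound on the loss. The letters $C$ and $p$ denote positive constants that depend only on $S,K,T^\circ,d,D,C_0,\eta,L$ and may change between occurrences. They do not depend on $n$, $q$ or $m$, or otherwise on $\alpha$ and $\beta$.

### 4.2 The Landscape of the PW Loss

A *ripple* of amplitude $a$ and frequency $\Omega$ is the random map

$$U(y)=a\,e\cos(\omega\cdot y+\phi),$$

where $e$, $\omega$ and $\phi$ are independent and uniform on the unit sphere of $\mathbb R^d$, on $[-\Omega,\Omega]^{k'}$ and on $[0,2\pi]$. Its law uses neither the plan nor the current deformation.

**Theorem 1 (gradient inequality).** *Let Assumptions 1 and 2 hold, and let $0<\varepsilon<1$. There are numbers $a,\gamma,\kappa\in[\varepsilon^p/C,\varepsilon]$ and $\Omega\le C\varepsilon^{-p}$, determined by $\varepsilon$ and the constants listed above, with the following property. Whenever $\varepsilon<\ell(T)\le L$,*

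$$(1+\|V\|)\,\|G\|\ge2\kappa\qquad\text{or}\qquad\mathbb E\,\ell(T+U)\le\ell(T)-3\gamma.$$

Call $V$ *stable* for $F_\lambda$ if $\nabla F_\lambda=0$ and $\mathbb EF_\lambda(V+U)\ge F_\lambda(V)-\gamma$. Any $V$ that minimizes $F_\lambda$ within uniform distance $a$ of itself is stable.

**Corollary 1.** *In the setting of Theorem 1, there is $e_0\ge\varepsilon^p/C$ such that the following hold.*

*(a) If $\lambda\le e_0$, $V$ is stable, $\ell(T)\le L$ and $\lambda\|V\|^2\le e_0$, then $F_\lambda(V)\le2\varepsilon$.*

*(b) Let $\lambda_j=2^{-j}\lambda_0$ with $\lambda_0\le e_0$, and let $V_j$ be stable for $F_{\lambda_j}$. Suppose that $F_{\lambda_0}(V_0)\le L$ and $F_{\lambda_{j+1}}(V_{j+1})\le F_{\lambda_{j+1}}(V_j)$. Then $F_{\lambda_j}(V_j)\le2\varepsilon$ for all $j\ge2L/e_0$.*

Since $F_\lambda\ge0$, these points are within $2\varepsilon$ of the global minimum. Part (b) applies to any warm-started solver that does not increase the objective and returns stable points.

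### 4.3 The Algorithm and Analysis

**Algorithm 1 (perturbed gradient descent).** Take $a,\Omega,\gamma,\kappa$ from Theorem 1, and start at $V=V_0$. While $\ell(T^\circ+V)>\varepsilon$:

1. Compute an optimal plan and $\nabla F_\lambda$.
2. If $(1+\|V\|)\|\nabla F_\lambda\|\ge\kappa$, set $V\leftarrow V-\tau\nabla F_\lambda$.
3. Otherwise draw a ripple $U$, and set $V\leftarrow V+U$ if this lowers $F_\lambda$ by at least $\gamma$.

**Theorem 2 (global convergence).** *Let Assumptions 1 and 2 hold. Let $V_0\in\mathcal H$ be arbitrary, $L\ge\ell(T^\circ+V_0)+1$ and $0<\varepsilon<1$. For suitable $C$ and $p$, put*

$$\Lambda=(1+\|V_0\|)^2\exp(C\varepsilon^{-p}).$$

*If $0\le\lambda\le1/\Lambda$, then Algorithm 1 stops almost surely, with $F_\lambda(V)\le2\varepsilon$. It takes at most $\Lambda/\tau$ gradient steps, and it draws at most $C\varepsilon^{-p}$ ripples in expectation.*

For $\lambda=0$, halving $\varepsilon$ each time the algorithm stops therefore gives $\ell\to0$ almost surely. For complete matching, this means that $T_\#\beta\to\alpha$ in the Wasserstein-1 distance. The theorem and its proof are unchanged if the penalty in (3) is $\lambda$ times the squared distance from $V$ to the affine maps, so that the affine part is free as in PWAN.

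The next result identifies what the ripples are needed for.

**Theorem 3 (descent without perturbations).** *Let Assumptions 1 and 2 hold, let $\lambda=0$, and let $V_{j+1}=V_j-\tau G_j$ from any $V_0\in\mathcal H$. Let $\nu_j$ be the image of the $j$-th plan under $(x,y)\mapsto(x,T_j(y))$. The measures $\nu_j$ are tight, and there is a set of indices of density one with the following property. Every subsequential weak limit $\nu$ along this set is concentrated on*

$$\{(x,z):x=z\}\ \cup\ \{(x,z):z\in\Sigma\},$$

*where $\Sigma$, which depends on $\nu$, is covered by countably many Lipschitz hypersurfaces.*

Thus a limit plan is an exact match unless a positive amount of source mass lies on hypersurfaces in the limit.

### 4.4 Two Variants with Polynomial Step Counts

**Moving the kernel.** The first variant evaluates the kernel at the current positions, as in greedy diffeomorphic registration. Let $\tilde K(z)=\int e^{i\omega\cdot z}\hat k(\omega)\,d\omega$, where $\hat k$ is a continuous, positive and even probability density on $\mathbb R^d$. Put $k_*(t)=\min_{|\omega|\le t}\hat k(\omega)$ and

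$$v(z)=\int\tilde K(z-T(y))\,g(y)\,d\beta(y).$$

Let $\Pi$ be the projection onto $B_D$. While $\ell(T)>\varepsilon$, set $T\leftarrow\Pi(T-\tau\,v\circ T)$ if $\|v\|_{\tilde K}\ge\kappa'$. Otherwise draw a ripple, and accept $\Pi(T+U)$ if it lowers $\ell$ by at least $\gamma$.

**Theorem 4.** *Let Assumption 1 hold, let $0<\varepsilon<1$, and start from any continuous $T:S\to B_D$. For suitable $\kappa',a,\Omega,\gamma$, this method stops almost surely. It takes at most*

$$\frac{C\varepsilon^{-p}}{\tau\,k_*(C\varepsilon^{-p})}$$

*gradient steps and draws at most $C\varepsilon^{-p}$ ripples in expectation. Here $C$ and $p$ do not depend on the kernel.*

The bound is polynomial for every fixed Matérn kernel. It is finite for every Gaussian kernel, and polynomial when the bandwidth is a suitable power of $\varepsilon$.

**Freezing the plan.** The second variant keeps objective (3). In each round, compute an optimal plan $\pi$ at $V$, and run $t$ gradient steps from $V$ on the convex function

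$$F^\pi(V')=\int c\big(T^\circ(y)+V'(y)-x\big)\,d\pi+\lambda\|V'\|^2.$$

If the result has $F^\pi\le\varepsilon$, output it. Otherwise discard it, draw a ripple, and set $V\leftarrow V+U$ if this lowers $\ell$ by at least $\gamma$.

**Theorem 5.** *Let Assumptions 1 and 2 hold with the quadratic cost. Let $\ell(T^\circ+V_0)\le L$ and $0<\varepsilon<1$. For suitable $C,p,a,\Omega,\gamma$, put $\Lambda=C\varepsilon^{-p}(1+\|V_0\|)^2$. If $\lambda\le1/\Lambda$ and $t\ge\Lambda/\tau$, the method outputs a point with $F_\lambda\le\varepsilon$ after at most $C\varepsilon^{-p}$ rounds in expectation.*

## 5 Examples and Analysis

### 5.1 The Perturbations Cannot Be Omitted

Let $\beta$ be uniform on $[0,1]$, let $\alpha$ be the uniform probability measure on $[0,1]\times\{-1,1\}$, and let $m=1$ and $T(y)=(y,0)$. Every pair is at distance at least one, with equality only for vertical pairs. The unique optimal plan therefore sends half of each point up and half down. Hence $g=0$ although $\ell(T)>0$, and plain descent never moves.

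### 5.2 Bad Local Minima Exist at High Energy

Let $S$ be the unit circle in $\mathbb C=\mathbb R^2$, parametrized by the angle $y$. Let $\alpha=\beta$ be uniform, $m=\eta=1$, $T^\circ=0$ and $\|T\|^2=4\int(|T|^2+|T'|^2)\,d\beta$.

**Proposition 2.** *For each $0<\lambda\le1/1600$, we have $\inf F_\lambda\le8\lambda$. Yet some $T_\lambda$ with $\ell(T_\lambda)\ge10^{-5}$ minimizes $F_\lambda$ within uniform distance $1/3$ of itself.*

*Proof.* The map $e^{iy}$ gives the first claim. Put $\mu=4\lambda$, and choose an integer $N\ge1$ with $A=\mu N^2\in[1/400,1/100]$. Let $\rho_0=(1+2\mu+2A)^{-1}\ge0.97$ and $T_\lambda=\rho_0e^{iNy}$. Radial matching is optimal, so $\ell(T_\lambda)=(1-\rho_0)^2/2\ge10^{-5}$.

If $\|T-T_\lambda\|_\infty\le1/3$, then $T=\rho e^{i\vartheta}$ with $\rho\in[\rho_0/2,2]$ and $\int\vartheta'\,d\beta=N$. We have $|T-x|\ge|1-\rho|$ on the support of $\alpha$, and $\rho^2\vartheta'^2\ge2N\rho_0^2\vartheta'-N^2\rho_0^4/\rho^2$. Therefore

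$$F_\lambda(T)\ge\int w(\rho)\,d\beta,\qquad w(\rho)=\tfrac12(1-\rho)^2+\mu\rho^2+A\big(2\rho_0^2-\rho_0^4/\rho^2\big).$$

Now $w'(\rho_0)=0$, and $w''\ge1-96A>0$ on $[\rho_0/2,2]$. Hence $F_\lambda(T)\ge w(\rho_0)=F_\lambda(T_\lambda)$. ∎

The energy condition in Corollary 1(a) therefore cannot be dropped. The example also shows that Theorem 1 is sharp in $\|V\|$. As $\lambda\to0$, we have $\|T_\lambda\|\asymp\lambda^{-1/2}$ and $\|G\|=2\lambda\|T_\lambda\|\asymp1/\|T_\lambda\|$. A ripple with $a\le1/3$ gains at most $\lambda\,\mathbb E\|U\|^2\to0$ on average. So $1+\|V\|$ cannot be replaced by any function that is $o(\|V\|)$.

## 6 Conclusion

We proved that perturbed descent on the Huber or quadratic PW loss converges globally for Sobolev kernels and small regularization weights, with bounds that do not depend on the number of points.

Several issues remain. First, Theorem 2 is exponential both in its step count and in the weight it allows, and we do not know whether this is necessary. Second, we have not treated a fixed Gaussian kernel on the source, or the unsmoothed case $\eta=0$. Third, we use exact plans and gradients in $\mathcal H$, whereas PWAN uses a learned potential and coordinate-wise updates. Finally, a small loss certifies that the distributions are matched, but not that the true correspondence has been recovered.

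# Appendix

We fix notation and prove Proposition 1 in Sec. A. The two main lemmas are in Secs. B and C. They are applied in Sec. D.

## A Preliminaries

**Notation.** We view a plan as the law of a random pair $(x,y)$ with $y\sim\beta$, where $x=*$ on the unmatched mass. Put $z=T(y)$ and $\xi=\nabla c(z-x)$, with the conventions $c(z-*)=0$ and $\nabla c(z-*)=0$. For an optimal plan with $\ell(T)\le L$, (1) gives

$$\ell(T)=\mathbb E\,c(z-x),\qquad g(y)=\mathbb E[\xi\mid y],\qquad\|g\|_{L^2(\beta)}^2\le\mathbb E|\xi|^2\le2L/\eta.\tag{5}$$

In case (P), $\xi$ is a function of $y$. In both cases of Assumption 1,

$$\beta\big(B(y,r)\setminus\{y\}\big)\le Cr^k\qquad(y\in\operatorname{supp}\beta,\ r>0).\tag{6}$$

Indeed, in case (P) the left side vanishes below the separation distance, and above it (6) is a packing bound.

A field $\Phi:\mathbb R^d\to\mathbb R^d$ is *$Q$-tame* if it is supported in $[-Q,Q]^d$, bounded by $Q$ and $Q$-Lipschitz.

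Under Assumption 2, every ripple satisfies $\|U\|\le B:=C(1+\Omega)^{\lceil s\rceil}$ when $a\le1$. Since $\mathbb EU=0$,

$$\mathbb E\|V+U\|^2\le\|V\|^2+B^2.\tag{7}$$

*Proof of Proposition 1.* Define

$$J(Z,V)=n\,\mathcal L_{M,m}\big(\alpha,(T^\circ+Z)_\#\beta\big)+\frac{\bar\lambda}\sigma\sum_j|Z_j-V(y_j)|^2+\bar\lambda\|V\|^2.$$

Minimizing the last two terms over $V$ is kernel ridge regression. Its value is $\bar\lambda\,\mathrm{Tr}(Z^T(\sigma I+\mathbf K)^{-1}Z)$.

To minimize over $Z$, write the first term as a minimum over matchings of size $mn$ and exchange the two minima. An unmatched point contributes zero. A point $y_j$ matched to $x$ contributes the Huber cost of $T(y_j)-x$, because $\bar\lambda/\sigma=1/(2\eta)$. ∎

## B The Effect of a Ripple

**Lemma 1.** *Let Assumption 1 hold, and let $0<\theta<1$. There are $a,\gamma\in[\theta^p/C,\theta]$ and $\Omega,Q\le C\theta^{-p}$, independent of the kernel, with the following property. For every continuous $T$ with $\ell(T)\le L$ and optimal plan $\pi$, either*

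$$\mathbb E\,\ell(T+U)\le\ell(T)-3\gamma,\tag{8}$$

*or both of the following hold.*

*(a) If $\mathbb E|\xi|\ge\theta$, then some $Q$-tame $\Phi$ satisfies $\int g\cdot(\Phi\circ T)\,d\beta\ge\theta^2/8$.*

*(b) If the cost is quadratic, then some $Q$-tame $\Psi$ satisfies $\int|\Psi(T(y))-x|^2\,d\pi\le C\theta^2$.*

*Proof.* Set

$$R=D+\eta+\frac{8L^2}{\eta\theta^2},\qquad M=1+\frac{\sqrt d\,(R+2)+D}\eta,\qquad\Delta=\frac{\theta^2}{256\,dM},$$

$$a=\min\Big(\theta,\frac{\eta\Delta}{10}\Big),\qquad\gamma=\frac{a\Delta}5,\qquad b=\frac\gamma{2\sqrt d\,M}.$$

**Step 1: labels.** Let $I=\{i\in\mathbb Z^d:|bi|_\infty\le R+b\}$. For $i\in I$, put

$$\psi_i(z)=\prod_{l=1}^d\big(1-|z_l/b-i_l|\big)_+.$$

The sum of these functions is at most one, and equals one on $[-R,R]^d$. Given $(x,y)$, draw a label $\iota$ that equals $i$ with probability $\psi_i(z)$, and equals $\infty$ with the remaining probability.

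If $\iota\in I$, then $|\xi|\le|z-x|/\eta\le M$ or $\xi=0$. If $\iota=\infty$ and $x\ne*$, then $c(z-x)\ge R-D-\eta/2$. Markov's inequality, followed by Cauchy–Schwarz and (5), gives

$$\mathbb P(\iota=\infty,\ x\ne*)\le\frac{\eta\theta^2}{8L},\qquad\mathbb E\big[|\xi|;\iota=\infty\big]\le\frac\theta2.\tag{9}$$

If $\iota\in I$, let $(x',y')$ be a conditionally independent copy of $(x,y)$ given $\iota$. If $\iota=\infty$, let $(x',y')=(x,y)$. Define $z'$ and $\xi'$ accordingly. The two pairs are exchangeable, and

$$|z-z'|\le2\sqrt d\,b\le a,\qquad|\xi-\xi'|\le2M.$$

**Step 2: nearby forces agree.** Suppose that $\mathbb E|\xi-\xi'|^2\le\theta^2/4$. Let $\Phi_i=\mathbb E[\xi\mid\iota=i]$, with $\Phi_i=0$ for labels of probability zero. Define

$$\Phi(z)=\sum_{i\in I}\psi_i(z)\Phi_i,\qquad\Psi(z)=\sum_{i\in I}\psi_i(z)(z-\eta\Phi_i).$$

Both fields are $Q$-tame with $Q\le C\theta^{-p}$. We have

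$$\int g\cdot(\Phi\circ T)\,d\beta=\sum_{i\in I}\mathbb P(\iota=i)|\Phi_i|^2=\mathbb E\big[|\xi|^2;\iota\in I\big]-\tfrac12\mathbb E|\xi-\xi'|^2.$$

If $\mathbb E|\xi|\ge\theta$, then (9) shows that the first term on the right is at least $\theta^2/4$. This proves (a).

For the quadratic cost, $x=z-\eta\xi$ on the matched mass. Jensen's inequality over the label gives

$$\int|\Psi(z)-x|^2d\pi\le\eta^2\,\mathbb E\big[|\xi-\Phi_\iota|^2;\iota\in I\big]+D^2\,\mathbb P(\iota=\infty,\ x\ne*).$$

The expectation equals $\frac12\mathbb E|\xi-\xi'|^2$. Together with (9), this proves (b).

**Step 3: nearby forces disagree.** Suppose instead that $\mathbb E|\xi-\xi'|^2>\theta^2/4$. Then $\mathbb E|\xi-\xi'|\ge\theta^2/(8M)$.

Given $\iota=i$, the law of $y'$ is at most $\beta/\mathbb P(\iota=i)$. Hence (6) gives $\mathbb P(0<|y-y'|<r)\le C|I|r^k$. On the event $y=y'$, we have $\xi=\xi'$ almost surely. This holds in case (P) because $\xi$ is a function of $y$, and in case (C) because $\beta$ has no atoms.

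Choose $r\ge\theta^p/C$ with $2M\cdot C|I|r^k\le\theta^2/(16M)$, and put $\Omega=2\sqrt{k'}/r$. These choices do not depend on $T$. We obtain

$$\mathbb E\big[|\xi-\xi'|;\ |y-y'|\ge r\big]\ge\frac{\theta^2}{16M}.\tag{10}$$

Fix $U$, and let $X=(\xi-\xi')\cdot(U(y)-U(y'))$. Form a new plan by sending $y$ to $x'$ when $X>0$, and to $x$ otherwise. The event $X>0$ is symmetric in the two pairs. By exchangeability, the new partner has the same law as $x$, so the new plan is feasible.

When $X>0$, the label lies in $I$, and smoothness of $c$ gives

$$c(z+U(y)-x')\le c(z'-x')+\xi'\cdot U(y)+2\sqrt d\,bM+2a^2/\eta.$$

Each of the last two terms is at most $\gamma$. When $X\le0$,

$$c(z+U(y)-x)\le c(z-x)+\xi\cdot U(y)+\gamma.$$

Exchangeability also gives

$$\mathbb E[c(z'-x');X>0]=\mathbb E[c(z-x);X>0],\qquad\mathbb E[(\xi-\xi')\cdot U(y);X>0]=\tfrac12\mathbb EX_+.$$

Adding the two cases, we get

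$$\ell(T+U)\le\ell(T)+\mathbb E[\xi\cdot U(y)]-\tfrac12\mathbb EX_++2\gamma.\tag{11}$$

Now average over $U$. The linear term vanishes. If $|y-y'|\ge r$, some coordinate of $y-y'$ has modulus at least $r/\sqrt{k'}$. Therefore

$$\mathbb E_{\omega,\phi}\big(\cos(\omega\cdot y+\phi)-\cos(\omega\cdot y'+\phi)\big)^2=1-\prod_l\frac{\sin(\Omega(y-y')_l)}{\Omega(y-y')_l}\ge\frac12.$$

The difference of the cosines is bounded by $2$, so its mean absolute value is at least $1/4$. Moreover, $e$ is symmetric and $\mathbb E|v\cdot e|\ge|v|/d$ for every $v$. Thus $\mathbb E_UX_+\ge a|\xi-\xi'|/(8d)$ whenever $|y-y'|\ge r$.

By (10), the average of $\frac12\mathbb EX_+$ is at least $a\Delta=5\gamma$. Then (11) gives (8). ∎

## C Approximate Composition

**Lemma 2.** *Let Assumptions 1 and 2 hold, and let $\Phi$ be $Q$-tame with $Q\ge1$. For every $T\in\mathcal H$, there is $u\in\mathcal H$ with*

$$\|u-\Phi\circ T\|_{L^2(\beta)}\le1/Q,\qquad\|u\|\le CQ^p(1+\|T\|).$$

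We use two published results.

- **Polynomial approximation** (Dupont & Scott, 1980, combined with Sobolev embedding and scaling). Let $s>k/2$. On a cube $A$ of side $\rho$, every $T\in H^s(A)$ is within $C\rho^{s-k/2}|T|_{H^s(A)}$, uniformly, of a polynomial of degree less than $\lceil s\rceil$. Here $|\cdot|_{H^s}$ is the top-order Sobolev–Slobodeckij seminorm, whose square is superadditive over disjoint cubes.
- **Level sets** (Wongkew, 1993). If a cube is divided into $N^k$ equal cubes, a level set of a non-constant polynomial meets at most $CN^{k-1}$ of them. The constant depends only on $k$ and the degree.

*Proof.* **Step 1: reduction to a cube.** If $S$ is a domain, extend $T$ to $\mathbb R^k$ and rescale so that $S\subset[0,1]^k$. If $S$ is a manifold, do this in each chart of a finite atlas, and combine the resulting approximations with a smooth partition of unity.

These operations change only constants. We may thus assume that $T\in H^s(\mathbb R^k)$ and that $\beta$ is a measure of mass at most one on $[0,1]^k$. In case (P), its atoms have mass $1/n$ and are $h$-separated, where $h=n^{-1/k}/C$. In case (C), put $h=0$. Every closed cube of side $r\ge h$ then has mass at most $Cr^k$.

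**Step 2: small oscillation on most cubes.** Let $t<1$ be the reciprocal of an integer, to be chosen later. Put

$$N_1=\Big\lceil\big(t^{-2}(1+\|T\|)\big)^{1/s}\Big\rceil,\qquad N_2=\lceil Q/t^2\rceil,\qquad r=\frac t{N_1N_2}.$$

Divide $[0,1]^k$ into large cubes of side $1/N_1$. Divide these into small cubes of side $1/(N_1N_2)$, and those into tiny cubes of side $r$. We discard three families.

1. Discard each large cube $A$ on which the approximating polynomial $P_A$ has uniform error greater than $t$. Their total volume is at most $CN_1^{-2s}\|T\|^2/t^2\le Ct^2$.
2. In each remaining $A$, discard the small cubes on which a non-constant coordinate of $P_A$ takes a value $jt$, for some integer $|j|\le Q/t+1$. Their total volume is at most $CQ/(tN_2)\le Ct$.
3. Discard the tiny cubes that touch the boundary of a small cube. Their total volume is at most $2kt$.

The discarded set $E$ is a union of tiny cubes and has volume at most $Ct$.

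Let $\operatorname{cl}$ be the projection onto $[-Q,Q]^d$, so that $\Phi=\Phi\circ\operatorname{cl}$. Consider a small cube that survives the first two stages. Since it is connected, each coordinate of $\operatorname{cl}\circ P_A$ oscillates by at most $t$ on it. Hence $\Phi\circ T$ oscillates by at most $CQt$ on it.

**Step 3: construction of $u$.** If $r\ge h$, let $u$ be the convolution of $\mathbf 1_{[0,1]^k}\,\Phi\circ T$ with a standard mollifier of radius $r$. Then $|u|\le Q$ and $\|u\|_{H^s}\le CQr^{-s}$. Outside $E$, we have $|u-\Phi\circ T|\le CQt$. Since $\beta(E)\le Ct$, the error in $L^2(\beta)$ is at most $CQ\sqrt t$. A choice $t\asymp Q^{-4}$, with a small enough constant, gives the required error.

If $r<h$, interpolate $\Phi\circ T$ exactly at the atoms, using disjoint smooth bumps of radius $h/3$. The derivatives of order $j$ are bounded by $CQh^{-j}$. Interpolation between $L^2$ and $H^{\lceil s\rceil}$ gives $\|u\|_{H^s}\le CQh^{-s}\le CQr^{-s}$.

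In both cases, $r^{-s}=(N_1N_2/t)^s\le CQ^p(1+\|T\|)$. ∎

**Remark.** Moser's classical composition inequality is also linear in $\|T\|_{H^s}$, but its constant depends on $\|T\|_\infty$. That quantity is not controlled here, because unmatched points may travel arbitrarily far. Approximating in $L^2(\beta)$ removes this dependence.

## D Proofs of the Main Results

### D.1 The Landscape

*Proof of Theorem 1.* Apply Lemma 1 with $\theta=\varepsilon/(2D)$, and suppose that (8) fails. Note that $1+\|T\|\le C(1+\|V\|)$.

If $\mathbb E|\xi|<\theta$, then (1) gives

$$\langle G,T\rangle=\mathbb E[\xi\cdot z]\ge\ell(T)-D\,\mathbb E|\xi|\ge\varepsilon/2.$$

If $\mathbb E|\xi|\ge\theta$, take $\Phi$ from Lemma 1(a). Enlarge $Q$ so that $\sqrt{2L/\eta}\,/Q\le\theta^2/16$, and take $u$ from Lemma 2. By (5),

$$\langle G,u\rangle=\int g\cdot u\,d\beta\ge\theta^2/16,\qquad\|u\|\le C\varepsilon^{-p}(1+\|V\|).$$

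In either case, Cauchy–Schwarz gives $(1+\|V\|)\|G\|\ge\varepsilon^p/C$. We take $2\kappa$ to be this lower bound, reduced if necessary so that $\kappa\le\varepsilon$. ∎

*Proof of Corollary 1.* Let $e_0=\min(\kappa/3,\gamma/B^2)$, so that $e_0\le\varepsilon$.

(a) Suppose that $\ell(T)>\varepsilon$. By (7), the second alternative of Theorem 1 would give $\mathbb EF_\lambda(V+U)\le F_\lambda(V)-2\gamma$, contrary to stability. Since $G=-2\lambda V$,$$(1+\|V\|)\|G\|\le\lambda(1+3\|V\|^2)\le4e_0<2\kappa,$$

so the first alternative fails too. Hence $\ell(T)\le\varepsilon$ and $F_\lambda(V)\le2\varepsilon$.

(b) Put $f_j=F_{\lambda_j}(V_j)$. Then $0\le f_{j+1}\le f_j-\frac12\lambda_j\|V_j\|^2$ and $f_0\le L$. So some $j\le2L/e_0$ has $\lambda_j\|V_j\|^2\le e_0$. Part (a) applies at this index, and $f_j$ is non-increasing. ∎

### D.2 Convergence of Descent

We first record a counting argument. Suppose that a non-negative objective starts at most at $L$ and never increases. Suppose also that each proposed ripple lowers it by a random amount $Y$ whose conditional mean, given the past, is at least $2\gamma$.

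The accepted decrease $Y\mathbf 1_{Y\ge\gamma}$ is at least $Y-\gamma$, so its conditional mean is at least $\gamma$. Summing over the trials gives

$$\mathbb E[\text{number of ripples drawn}]\le L/\gamma.\tag{12}$$

*Proof of Theorem 2.* Define

$$R_*=(1+\|V_0\|)\,e^{2L/\kappa}(1+B)^{L/\gamma}.$$

Choose the constants in $\Lambda$ so that $\Lambda\ge2LR_*^2/\kappa^2$ and $\Lambda\ge B^2/\gamma$. Then $2\lambda R_*^2\le\kappa\le\varepsilon$ and $\lambda B^2\le\gamma$. In particular, $F_\lambda(V_0)\le L$. The objective never increases, so $\ell\le L$ throughout.

**The norm stays bounded.** Consider a gradient step from $V$ to $V'$. By (4) and the test in step 2,

$$F_\lambda(V)-F_\lambda(V')\ge\tfrac12\|\nabla F_\lambda\|\,\|V'-V\|\ge\frac\kappa2\,\frac{\|V'-V\|}{1+\|V\|}\ge\frac\kappa2\log\frac{1+\|V'\|}{1+\|V\|}.$$

All gradient steps together thus multiply $1+\|V\|$ by at most $e^{2L/\kappa}$. At most $L/\gamma$ ripples are accepted, and each multiplies it by at most $1+B$. Hence $1+\|V\|\le R_*$ at all times.

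**Gradient steps.** By (4), each gradient step lowers $F_\lambda$ by at least $\tau\kappa^2/(2R_*^2)$. There are therefore at most $\Lambda/\tau$ of them.

**Ripples.** Whenever a ripple is drawn, $\ell(T)>\varepsilon$ and

$$(1+\|V\|)\|G\|<\kappa+2\lambda R_*^2\le2\kappa.$$

Theorem 1 and (7) give $\mathbb EF_\lambda(V+U)\le F_\lambda(V)-2\gamma$. So (12) applies, and the algorithm stops almost surely. At that point, $F_\lambda(V)\le\varepsilon+\lambda R_*^2\le2\varepsilon$. ∎

*Proof of Theorem 3.* Let $L=\max(1,\ell(T_0))$. By (4) and Cauchy–Schwarz,

$$\sum_j\|G_j\|^2\le2L/\tau,\qquad\|V_j\|\le\|V_0\|+\sqrt{2\tau Lj}.$$

The average of $(1+\|V_j\|)^2\|G_j\|^2$ over $N\le j<2N$ is therefore at most a fixed multiple of $\sum_{j\ge N}\|G_j\|^2$, which tends to zero. It follows that $(1+\|V_j\|)\|G_j\|\to0$ along a set of density one. Tightness follows from $\int c(z-x)\,d\nu_j\le L$.

Let $\Phi$ be a compactly supported Lipschitz field. It is $Q$-tame for all large $Q$, so Lemma 2 and (5) give

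$$\Big|\int\nabla c(z-x)\cdot\Phi(z)\,d\nu_j\Big|\le\frac CQ+CQ^p(1+\|V_j\|)\|G_j\|.$$

Pass to the limit along the subsequence, and then let $Q\to\infty$. We obtain

$$\int\nabla c(z-x)\cdot\Phi(z)\,d\nu=0\quad\text{for all such }\Phi.\tag{13}$$

Each $\nu_j$ is an optimal coupling of its own marginals. Its support is thus $c$-cyclically monotone, and this property passes to weak limits. A $c$-cyclically monotone set lies in the $c$-superdifferential of a $c$-concave function (Villani, 2009, Ch. 5). So there are functions $f$ and $w$ with

$$f(z)=\inf_{x\in B_D}\{c(z-x)-w(x)\},\qquad f(z)=c(z-x)-w(x)\ \text{ on }\operatorname{supp}\nu.$$

The function $f$ is finite everywhere because $B_D$ is bounded, and $f(z)-|z|^2/(2\eta)$ is concave. The set $\Sigma$ where $f$ is not differentiable is therefore covered by countably many Lipschitz hypersurfaces (Zajíček, 1979).

If $(x,z)\in\operatorname{supp}\nu$ and $z\notin\Sigma$, then $\nabla c(z-x)=\nabla f(z)$, which depends on $z$ alone. By (13), the conditional mean of $\nabla c(z-x)$ given $z$ is zero. Hence $\nabla c(z-x)=0$, and so $x=z$, for $\nu$-almost every pair with $z\notin\Sigma$. ∎

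### D.3 The Two Variants

*Proof of Theorem 4.* Projection onto $B_D$ does not increase the distance to any reference point, so it does not increase $\ell$. All iterates satisfy $\ell\le L:=\max(1,2D^2/\eta)$.

The reproducing property gives $\int g\cdot(w\circ T)\,d\beta=\langle v,w\rangle_{\tilde K}$ and $\|v\|_\infty\le\|v\|_{\tilde K}$. By (2), a gradient step lowers $\ell$ by at least $\frac\tau2\|v\|_{\tilde K}^2$.

Apply Lemma 1 with $\theta=\varepsilon/(2D)$. Suppose that $\ell(T)>\varepsilon$ and that (8) fails. By (1), $\ell(T)\le2D\,\mathbb E|\xi|$, so Lemma 1(a) supplies a field $\Phi$.

Fix a real Schwartz function $\zeta$ of integral one whose Fourier transform is supported in the unit ball. Let $w=\Phi*(N^d\zeta(N\cdot))$. The Lipschitz bound on $\Phi$ and the Fourier formula for the kernel norm give

$$\|w-\Phi\|_\infty\le\frac{CQ}N,\qquad\|w\|_{\tilde K}^2\le\frac{C\|\Phi\|_{L^2(\mathbb R^d)}^2}{k_*(N)}\le\frac{CQ^{d+2}}{k_*(N)}.$$

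For $N=C\varepsilon^{-p}$ large enough, (5) gives $\langle v,w\rangle_{\tilde K}\ge\theta^2/16$. Consequently,

$$\|v\|_{\tilde K}^2\ge\varepsilon^pk_*(N)/C=:\kappa'^2.$$

With this threshold, there are at most $2L/(\tau\kappa'^2)$ gradient steps. Moreover, (8) holds whenever a ripple is drawn, so (12) applies. ∎

*Proof of Theorem 5.* Apply Lemma 1 with $\theta=\varepsilon/C_1$, where $C_1\ge1$ is chosen below. Between rounds, $V$ changes only through accepted ripples. Hence $\ell(T)\le L$ and $\|V\|\le\|V_0\|+BL/\gamma$ throughout.

Consider a round in which (8) fails. Take $\Psi$ from Lemma 1(b), enlarge $Q$ so that $Q\ge1/\theta$, and approximate $\Psi\circ T$ by $u$ as in Lemma 2. Then $V^*=u-T^\circ$ satisfies

$$F^\pi(V^*)\le C\theta^2+\lambda\|V^*\|^2,\qquad\|V^*\|+\|V\|\le C\theta^{-p}(1+\|V_0\|).$$

Choose $C_1$ so that $C\theta^2\le\varepsilon/3$.

The function $F^\pi$ is convex, with a $1/\tau$-Lipschitz gradient. Its gradient iterates $V^{(j)}$, starting from $V^{(0)}=V$, have non-increasing values and satisfy

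$$F^\pi(V^{(j+1)})-F^\pi(V^*)\le\frac{\|V^{(j)}-V^*\|^2-\|V^{(j+1)}-V^*\|^2}{2\tau}.$$

Summing over $j$ gives

$$F_\lambda(V^{(t)})\le F^\pi(V^{(t)})\le\frac\varepsilon3+\lambda\|V^*\|^2+\frac{\|V-V^*\|^2}{2\tau t}.$$

For suitable constants in $\Lambda$, the right side is at most $\varepsilon$, so the round succeeds. Every unsuccessful round therefore satisfies (8), and (12) bounds the expected number of rounds by $1+L/\gamma$. ∎
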